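# Locally weighted histogram analysis and the worst-case cost of matching the global estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the free energies of $m$ overlapping distributions from independent draws. The global weighted histogram estimator evaluates all $m$ densities at each of its $n$ draws, whereas the local estimator of Tan (2017) compares two distributions at a time. We determine, up to absolute constants, the worst-case cost of replacing the first by the second when the allocation of draws may be redesigned. Variances are asymptotic in $n$, and each local draw takes two evaluations. First, for any overlapping family, $O(nm)$ local draws match the global variance for every pair at total variation distance at least $1/2$. Second, allow an additional variance $1/n_j+1/n_k$ for the pair $(j,k)$, where $n_j$ is the global sample size from distribution $j$. Then $O(n)$ draws suffice for any one-parameter exponential family, and $O(n\log^2m)$ suffice for any family with a common support, provided that geometric bridges can be sampled. Third, the orders $nm$ and $n\log^2m$ are optimal in the worst case among all adaptive procedures that observe their draws only through density evaluations. For one explicit family, the accuracy of the global estimator requires order $nm$ evaluations if only the given distributions are sampled. If arbitrary geometric mixtures are sampled, it requires either order $n\log^2m$ draws or order $nm$ evaluations.

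**Key words and phrases.** Bennett acceptance ratio; Bridge sampling; Effective resistance; Free energy; Normalizing constant; Optimal design; Query complexity; Weighted histogram analysis method.

## 1 Introduction

Let $P_1,\dots,P_m$ be distributions on a state space $\mathcal X$, with

$$\mathrm dP_j=\frac{q_j(x)}{Z_j}\,\mathrm d\mu,\qquad j=1,\dots,m.$$

Each $q_j$ can be computed at any point, but $Z_j$ is unknown. The goal is to estimate the free energies $\zeta_j^*=\log(Z_j/Z_1)$. When the distributions cover a grid of temperatures, coupling constants or model parameters, $m$ can reach hundreds or thousands.

The standard solution is the global weighted histogram estimator, also called the multistate Bennett acceptance ratio (Vardi 1985; Geyer 1994; Kong et al. 2003; Shirts & Chodera 2008). It is efficient for independent draws when $\mu$ is treated as unknown (Gill et al. 1988), but it needs $nm$ density evaluations for $n$ draws. Tan (2017) introduced locally weighted histogram analysis, which combines two-sample comparisons between neighbors. He argued that little efficiency should be lost, since a distribution usually overlaps most with its neighbors, and gave numerical support; see also Tan et al. (2016). Predescu et al. (2021) use windows of states to obtain similar savings.

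This leaves open how large the loss can be, and whether a better choice of neighbors and sample sizes avoids it. Pooling has two potential advantages. A distribution may overlap each of the others very little and yet overlap their union substantially. Also, many distributions may cover one region, so that each benefits from the draws of all the others.

This article has two aims. The first is to construct local designs whose guarantees involve no condition on the tails, the modes or the dimension of $\mathcal X$. Write $V_{jk}/n$ for the global asymptotic variance of the estimate of $\zeta_j^*-\zeta_k^*$, and $n_j$ for the global sample size from $P_j$. We obtain the following bounds with two evaluations per draw.

| Family | Distributions sampled | Local draws | Local asymptotic variance at most |
|---|---|---|---|
| Any overlapping family | Given | $180(m-1)n$ | $\max(V_{jk},1)/n$ |
| One-parameter exponential | Given | $512\,n$ | $V_{jk}/n+1/n_j+1/n_k$ |
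| Any with common support | Given, and bridges $q_j^{1-t}q_k^t$ | $15(3+\log m)^2n$ | $V_{jk}/n+1/n_j+1/n_k$ |

The second aim is to show that the first and third orders cannot be improved in the worst case. This holds for any procedure that learns about its draws by evaluating densities, however adaptively it chooses distributions and evaluations. With the given distributions alone, pairwise comparison therefore never wastes more than a constant factor of evaluations, in the sense of the first row, and no such procedure can always save more. With bridges, the worst-case factor falls from $m$ to $\log^2m$.

The closest work on global estimation is Micaletto (2026). He expresses $V_{jk}$ through an effective resistance, bounds the contribution of overlaps off a given path, and proves finite-sample upper and lower bounds in terms of draws, with all densities available at each draw. Xu (2019) optimizes the allocation of effort in a network of pairwise measurements. Khetan & Oh (2016) study the loss from breaking multiway choice data into pairs. For a single annealing path, the benefit of geometric bridges and the number of draws required are studied by Gelman & Meng (1998), Štefankovič et al. (2009), Huber (2015), Kolmogorov (2018), Chehab et al. (2023) and Guo et al. (2026). To our knowledge, no earlier result compares the best local design with the global estimator for an arbitrary family, or gives matching lower bounds on evaluations.

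## 2 Global and local estimation

Throughout, draws are exact and independent, $m\ge2$ is fixed as $n\to\infty$, and rounding of sample sizes is ignored. Integrals are with respect to $\mu$, and $0/0=0$. Write $p_j=q_j/Z_j$, let $E_j$ and $\mathrm{var}_j$ refer to $P_j$, and put

$$o_{jk}=\int\min(p_j,p_k).$$

Then $1-o_{jk}$ is the total variation distance between $P_j$ and $P_k$. All proofs are in the Appendix.

For symmetric conductances $\gamma_{jk}\ge0$, define the Laplacian $\mathcal L(\gamma)$ by $v^{\mathrm T}\mathcal L(\gamma)v=\sum_{j<k}\gamma_{jk}(v_j-v_k)^2$. For connected vertices $j\ne k$, the effective resistance is $R_{jk}(\gamma)=(e_j-e_k)^{\mathrm T}\mathcal L(\gamma)^+(e_j-e_k)$, where $e_j$ is the $j$th unit vector and $+$ denotes the pseudoinverse. By Dirichlet's principle (Lyons & Peres 2016, Chapter 2),

$$1/R_{jk}(\gamma)=\min\{v^{\mathrm T}\mathcal L(\gamma)v:\ v_j=1,\ v_k=0,\ 0\le v\le1\}.\tag{1}$$

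A contrast is a vector whose entries sum to zero.

### 2.1 The global estimator

Fix positive weights $\pi_j$ summing to one, and take $n_j=n\pi_j$ draws from $P_j$. With $X_1,\dots,X_n$ the pooled draws, the global estimator solves

$$\sum_{i=1}^n\frac{\mathrm e^{-\zeta_j}q_j(X_i)}{\sum_l n_l\mathrm e^{-\zeta_l}q_l(X_i)}=1,\qquad j=1,\dots,m,$$

with $\zeta_1=0$. Define

$$a_j=\pi_jp_j,\qquad A=\sum_ja_j,\qquad w_j=a_j/A,\qquad c_{jk}=\int a_ja_k/A,\qquad D=\mathcal L(c).$$

We always assume that the family is *overlapping*, meaning that the network $c$ is connected. For a contrast $u$, the scaled error $n^{1/2}u^{\mathrm T}(\hat\zeta-\zeta^*)$ is then asymptotically normal with variance $u^{\mathrm T}\{D^+-\mathrm{diag}(\pi)^{-1}\}u$ (Gill et al. 1988; Kong et al. 2003; Tan 2017). In particular,

$$V_{jk}=R_{jk}(c)-1/\pi_j-1/\pi_k.\tag{2}$$

The next statement is a form of the efficiency of the global estimator. Its proof uses the function that appears in Micaletto (2026, Lemma 12).

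**Lemma 1.** $V_{jk}$ is the smallest constant such that, for all bounded $f$,

$$(E_jf-E_kf)^2\le V_{jk}\sum_l\pi_l\,\mathrm{var}_l(f).$$

Consequently, $V_{jk}\ge4(1-o_{jk})^2$.

### 2.2 Local designs

A *local design* is an array $\alpha_{jk}\ge0$, $j\ne k$, with $\alpha_{jk}>0$ if and only if $\alpha_{kj}>0$. For each ordered pair, take a sample $S_{jk}$ of $n\alpha_{jk}$ draws from $P_j$, and evaluate only $q_j$ and $q_k$ on it. The *size* of the design is $|\alpha|=\sum_{j\ne k}\alpha_{jk}$, so it uses $n|\alpha|$ draws and $2n|\alpha|$ evaluations. The local estimator minimizes the convex function

$$\sum_{j\ne k}\ \sum_{X\in S_{jk}}\Big[\log\big\{\alpha_{jk}\mathrm e^{-\zeta_j}q_j(X)+\alpha_{kj}\mathrm e^{-\zeta_k}q_k(X)\big\}+\zeta_j\Big]\tag{3}$$

subject to $\zeta_1=0$. For two distributions this is the estimator of Bennett (1976).

Tan's estimator, with neighbor weights $\Gamma(j,k)=\alpha_{jk}/\sum_l\alpha_{jl}$, is the Rao–Blackwellized form of (3). It averages the summand of each draw from $P_j$ over $k$ with weights $\Gamma(j,k)$, at the price of evaluating all neighbors of $j$. Define

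$$h_{jk}=\int\frac{\alpha_{jk}p_j\,\alpha_{kj}p_k}{\alpha_{jk}p_j+\alpha_{kj}p_k},\qquad H=\mathcal L(h).$$

**Proposition 1.** Suppose that the network $h$ is connected. For both the minimizer of (3) and Tan's estimator, and for every contrast $u$, $n^{1/2}u^{\mathrm T}(\hat\zeta-\zeta^*)$ is asymptotically normal with variance at most $u^{\mathrm T}H^+u$.

We say that a design *matches the global information* if $u^{\mathrm T}H^+u\le u^{\mathrm T}D^+u$ for all contrasts $u$ among the $m$ given distributions. By (2), the local variance of each difference is then at most $V_{jk}/n+1/n_j+1/n_k$.

Two facts will be used repeatedly. First, $h_{jk}$ is concave and homogeneous in $(\alpha_{jk},\alpha_{kj})$, so the sum of two designs has at least the sum of their conductances. Second,

$$h_{jk}\ge\tfrac12\int\min(\alpha_{jk}p_j,\alpha_{kj}p_k).\tag{4}$$

Taking $\alpha_{jk}=\alpha_{kj}=2\gamma/o_{jk}$ therefore provides conductance at least $\gamma$ at size $4\gamma/o_{jk}$.

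## 3 Local designs on the given distributions

### 3.1 Arbitrary families

Let $\tilde c_{jk}=\int a_ja_k/(a_j+a_k)$, which is at least $c_{jk}$.

**Theorem 1.** For every overlapping family and every $\pi$, the following hold.

(i) The design $\alpha_{jk}=\pi_jc_{jk}/\tilde c_{jk}$ has $H=D$ and size at most $m-1$.

(ii) There is a design of size at most $180(m-1)$ with $R_{jk}(h)\le\max(V_{jk},1)$ for all $j\ne k$. In particular, $R_{jk}(h)\le V_{jk}$ whenever $1-o_{jk}\ge1/2$.

Part (i) is elementary, and gives an explicit rule for the neighbor weights: divide the overlap of two distributions within the whole family by their overlap as an isolated pair.

Part (ii) removes the terms $1/n_j+1/n_k$. These terms dominate the global variance when many distributions share a region, or when $P_j$ is hardly sampled and is reached by reweighting. The proof chooses new sample sizes by a fixed-point argument. Each distribution gets just enough draws for its pairwise comparisons, taken together, to cover it about as densely as the global pool does. The total increase turns out to be bounded.

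### 3.2 Temperature ladders

For the most familiar family, the dependence on $m$ disappears.

**Theorem 2.** Let $q_j(x)=\exp\{\beta_jT(x)\}$, where $T$ is real-valued and $\beta_1<\dots<\beta_m$. For every $\mu$ with all $Z_j$ finite and every $\pi$, there is a design on the given distributions of size at most $512$ that matches the global information.

No condition is placed on the spacing of the temperatures or on the density of states. The result therefore covers bimodal energy distributions, such as those of the Potts model in Tan (2017). The design need not be restricted to adjacent temperatures.

## 4 Local designs with bridges

Suppose now that every $q_j$ is positive, and that we can draw from the *geometric bridges* with unnormalized densities $q_j^{1-t}q_k^t$, $0<t<1$. In an exponential family with a convex parameter set, these are members of the same family.

A *bridged design* links some pairs $(j,k)$ by chains of such bridges and applies (3) to the enlarged network. The free energies of the bridges are nuisance parameters. Every draw on the chain for $(j,k)$ still needs only the two values $q_j(X)$ and $q_k(X)$.

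Let

$$B_{jk}=-\min_{0\le t\le1}\log\int p_j^{1-t}p_k^t$$

be the Chernoff information. Let $(L,L')$ be a pair of labels with $\Pr(L=j,L'=k)=c_{jk}$. Equivalently, $X$ has density $A$, and $L,L'$ are two independent draws from $w(X)$.

**Theorem 3.** For every family of positive densities and every $\pi$, there is a bridged design that matches the global information and has size at most

$$15\,E(2+B_{LL'})^2\ \le\ 15(3+\log m)^2 .$$

The reason is that a pair can contribute appreciable conductance to the global network only if its Chernoff information is $O(\log m)$. A direct comparison may cost exponentially much in $B_{jk}$, whereas a chain of bridges costs quadratically much. The chain uses bounded increments of the log normalizing constant, a device familiar from adaptive annealing (Štefankovič et al. 2009; Huber 2015).

The additive term can be made independent of $\pi$, and can be traded against size.

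**Corollary 1.** Under the assumptions of Theorem 3, for each $\lambda>0$ there is a bridged design of size at most $15(1+\lambda m)(3+\log m)^2$ with $R_{jk}(h)\le V_{jk}+2/\lambda$ for all given $j\ne k$.

## 5 Lower bounds

Following Kong et al. (2003), we treat $\mu$ as unknown. A *procedure* may take two kinds of steps, in any order, depending on all previous results and on independent randomness.

- *Draw:* choose a probability vector $\theta$ and obtain a new draw from the geometric mixture proportional to $\prod_iq_i^{\theta_i}\,\mathrm d\mu$. The draw itself is not displayed.
- *Evaluate:* choose an earlier draw $X$ and a label $i$, and observe $q_i(X)$.

The procedure may know the functions $q_i$. Global, local and windowed estimators are all of this form. Let $N_d$ and $N_e$ be upper bounds on its numbers of draws and evaluations.

Given a reference measure $\mu_0$, let $\mathcal M=\{\mu:\mu_0\le\mu\le2\mu_0\}$. Call the procedure *$\varepsilon$-accurate* if, for each $\mu\in\mathcal M$ and each $j$, its estimate of $\zeta_j^*$ is within $\varepsilon$ of the truth with probability at least $3/4$.

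**Theorem 4.** There are absolute constants $C_0,C_1>0$ such that, for every even $m\ge4$, there exist positive functions $q_1,\dots,q_m$ on a finite set and a measure $\mu_0$ with the following properties. Let $0<\varepsilon\le1/24$.

(i) With uniform $\pi$, $R_{jk}(c)\le C_1m$ for all $j\ne k$ and all $\mu\in\mathcal M$.

(ii) Every $\varepsilon$-accurate procedure satisfies

$$\frac{N_d}{\log^2m}+\frac{N_e}{m}\ge\frac{C_0\,m}{\varepsilon^2}\qquad\text{and}\qquad N_e\ge\frac{C_0\,m\log^2m}{\varepsilon^2}.$$

(iii) Every $\varepsilon$-accurate procedure that draws only from the given distributions satisfies $N_e\ge C_0m^2/\varepsilon^2$.

For $\varepsilon$ small enough, depending on $m$, these bounds are attained up to constants. The global estimator is $\varepsilon$-accurate with $n=O(m/\varepsilon^2)$ draws. The designs of Theorems 1 and 3 are $\varepsilon$-accurate with $O(m^2/\varepsilon^2)$ and $O(m\log^2m/\varepsilon^2)$ draws, respectively. The orders $m$ and $\log^2m$ in those theorems are therefore sharp.

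Part (ii) also rules out a compromise between the two methods. In the worst case, no procedure can use a smaller order of draws than the bridged local estimator and also a smaller order of evaluations than the global estimator.

The construction offers two routes from one distribution to another. One passes through shared states that can be recognized only by evaluating the right density among about $m/2$ candidates. The other passes through about $\log_2m$ levels, which geometric mixing exposes a few at a time. For the second route we tilt $\mu$ slowly across the levels, as in the one-parameter lower bounds of Kolmogorov (2018) and Guo et al. (2026).

A simpler example shows that large overlaps do not by themselves make local estimation efficient. It also shows that the additive term in Theorem 3 cannot be dropped.

**Proposition 2.** Let $\mathcal X=\{1,2\}^m$ and $q_j(x)=x_j$, and let $\mu_0$ be counting measure. Then $o_{jk}=5/6$ under $\mu_0$ for $j\ne k$, and $V_{jk}\le12$ for every $\pi$ and every $\mu\in\mathcal M$. For $\varepsilon\le1/24$, every $\varepsilon$-accurate procedure has $N_e\ge(m-1)/(221\varepsilon^2)$, even if it draws from arbitrary geometric mixtures.

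## 6 Sparse and data-driven designs

The designs above may link all pairs, and they depend on unknown overlaps. Neither feature affects the asymptotic conclusions.

**Proposition 3.** Fix $0<\delta<1$. Consider any one of the guarantees in Theorems 1–3, with the corresponding size bound $m-1$, $180(m-1)$, $512$ or $15(3+\log m)^2$.

(i) If the size is multiplied by at most $1+\delta$, the same variance bound holds for a design linking only $O(m/\delta^2)$ pairs of given distributions.

(ii) Take a pilot of $n_0\to\infty$ draws in proportions $\pi$, and evaluate all $m$ densities on them. A design can be selected from the pilot alone so that, with probability tending to one, it belongs to a fixed finite set of designs. Each member of this set satisfies the size and variance bounds up to the factor $1+\delta$.

With $n_0=o(n)$, the pilot has negligible cost as $n\to\infty$. The main draws are new, so Proposition 1 applies conditionally on the pilot.

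## 7 Conclusion

To match the global information, local estimation needs a constant factor more draws for one-parameter exponential families. For general families the worst-case factor is of order $m$. It is of order $\log^2m$ when the densities are positive and geometric bridges can be sampled. The last two orders cannot be improved by any procedure in the evaluation model.

These results have several limitations. They assume exact independent draws, and a bridge may be harder to sample than its endpoints. They allow the draws to be reallocated, so they do not say that an arbitrary existing sample can be reanalyzed locally without loss. The upper bounds are asymptotic, with no finite-sample bound on the size of the pilot, and their constants have not been optimized. Extensions to Markov chain draws and to estimation of expectations remain open.

## 8 Appendix

**Proof of Lemma 1.** Choose $\phi$ with $D\phi=e_j-e_k$, so that $\phi_j-\phi_k=R_{jk}(c)$. Put $\psi=\sum_l\phi_lw_l$. Since $\sum_ic_{li}=\pi_l$, where the sum includes $i=l$, we have $E_l\psi=\phi_l-(D\phi)_l/\pi_l$. Also $\int f\psi A=\sum_l\pi_l\phi_lE_lf$. Hence

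$$\sum_l\pi_l\,\mathrm{cov}_l(f,\psi)=\sum_l(D\phi)_lE_lf=E_jf-E_kf.$$

Taking $f=\psi$ and using (2) gives $\sum_l\pi_l\mathrm{var}_l(\psi)=V_{jk}$. The Cauchy–Schwarz inequality proves the bound, with equality at $f=\psi$. For the last claim, take $f=1\{p_j>p_k\}$, whose variances are at most $1/4$. ∎

**Proof of Proposition 1.** For a linked pair, put $\sigma_j=\alpha_{jk}p_j/(\alpha_{jk}p_j+\alpha_{kj}p_k)$ and $\sigma_k=1-\sigma_j$. The pair contributes

$$(e_j-e_k)\Big\{\sum_{X\in S_{jk}}\sigma_k(X)-\sum_{X\in S_{kj}}\sigma_j(X)\Big\}$$

to the gradient of (3) at $\zeta^*$. Both sums have mean $nh_{jk}$. The variance of their difference is at most

$$n\int(\alpha_{jk}p_j\sigma_k^2+\alpha_{kj}p_k\sigma_j^2)=nh_{jk}.$$

Different pairs use independent draws. The gradient therefore has mean zero and covariance $nW$, with $W\le H$ in the order of nonnegative definite matrices. The expected Hessian is $nH$, and the first three derivatives of each summand are bounded.

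The standard expansion for minimizers of convex criteria (Hjort & Pollard 1993) gives asymptotic normality, with covariance $H^+WH^+\le H^+$ on contrasts. For Tan's estimator, the expected gradient and Hessian are unchanged. The variance of each linear function of the gradient is no larger, by convexity of the variance. ∎

**Proof of Theorem 1.** For (i), homogeneity gives $h_{jk}=(c_{jk}/\tilde c_{jk})\tilde c_{jk}=c_{jk}$, and $\alpha_{jk}\le\pi_j$ gives the size bound. We prove (ii) in four steps, discarding the set where $A=0$.

*Step 1: choice of sample sizes.* For $t\in[0,\infty)^m$, define

$$d_j(x)=\sum_{l=1}^m\min\{t_jp_j(x),t_lp_l(x)\},\qquad u_j(x)=\min\{1,d_j(x)/A(x)\}.$$

The function $t\mapsto E_ju_j$ is continuous and vanishes when $t_j=0$. Since $d_j\ge t_jp_j$, it exceeds $7/8$ when $t_j$ is large, uniformly in the other coordinates. Apply the Poincaré–Miranda theorem (Kulpa 1997) on a large cube. It gives $t$ with $E_ju_j=7/8$ for every $j$.

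At a fixed $x$, arrange the numbers $t_jp_j(x)$ in increasing order. Each $d_j(x)$ is at least the partial sum up to and including the term $j$. Comparison with an integral gives

$$\sum_jt_jp_j(1-u_j)\le\int_0^{A}(1-y/A)\,\mathrm dy=A/2.$$

Integrating over $x$ yields $\sum_jt_j/8\le1/2$. Put $s_j=t_j+\pi_j$, so that $\sum_js_j\le5$. Our first design is $\alpha_{jk}=28s_j$ for all $j\ne k$. Its size is at most $140(m-1)$, and its network is connected.

*Step 2: two pointwise inequalities.* Put $b_j=s_jp_j$. For $v\in\mathbb R^m$, let

$$\mathcal E_x=\sum_{j<l}\min\{b_j(x),b_l(x)\}(v_j-v_l)^2,\qquad\mathcal E=\int\mathcal E_x.$$

By (4), $v^{\mathrm T}Hv\ge14\,\mathcal E$. Let $i=i(x)$ be the first label maximizing $b_l(x)$, and put $f(x)=v_i$. Keeping only the edges at $i$, and using $b_l\ge a_l$, gives

$$\sum_la_l(v_l-f)^2\le\mathcal E_x.\tag{5}$$

For $j\ne i$, keep instead the edge $\{j,i\}$ and the edge-disjoint paths $(j,l,i)$, $l\notin\{i,j\}$. Both edges of such a path have weight at least $\min(b_j,b_l)$. Thus

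$$\mathcal E_x\ge\Big\{b_j+\tfrac12\sum_{l\ne i,j}\min(b_j,b_l)\Big\}(v_j-f)^2\ge\tfrac12\,d_j(v_j-f)^2.$$

Since $Au_j^2\le d_j$, we obtain, for every $j$ including $j=i$,

$$Au_j^2(v_j-f)^2\le2\mathcal E_x.\tag{6}$$

*Step 3: pairs with $o_{jk}\le1/10$.* Let $v_j=1$, $v_k=0$ and $0\le v\le1$. With $S=\{p_j>p_k\}$, define

$$g=f+u_j(1-f)\ \text{ on }S,\qquad g=f-u_kf\ \text{ on }S^c.$$

Then $0\le g\le1$, $g\ge u_j$ on $S$, and $g\le1-u_k$ on $S^c$. Since $P_j(S^c)+P_k(S)=o_{jk}$,

$$E_jg-E_kg\ge\{7/8-P_j(S^c)\}-\{1/8+P_k(S)\}\ge0.65.$$

By (6), $A(g-f)^2\le2\mathcal E_x$. Combining this with (5) and the triangle inequality,

$$\sum_l\pi_l\mathrm{var}_l(g)\le\int\sum_la_l(g-v_l)^2\le(1+\sqrt2)^2\mathcal E.$$

Lemma 1 now gives

$$v^{\mathrm T}Hv\ge14\,\mathcal E\ge\frac{14(0.65)^2}{(1+\sqrt2)^2V_{jk}}>\frac1{V_{jk}}.$$

By (1), $R_{jk}(h)\le V_{jk}$.

*Step 4: the remaining pairs.* Consider the graph of pairs with $o_{jk}>1/10$. We use the argument of Kiefer & Wolfowitz (1960). On a component with $r\ge2$ vertices, delete one row and the corresponding column of $\mathcal L(y)$. Maximize the log determinant over edge weights $y\ge0$ with total $r-1$.

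The derivative with respect to $y_{jk}$ is $R_{jk}(y)$, and $\sum y_{jk}R_{jk}(y)=r-1$. The optimality conditions therefore give $R_{jk}(y)\le1$ for every edge of the component. By (4), conductances at least $y$ can be provided on all components at total size at most $40(m-1)$.

Add this design to the first one. Resistances can only decrease, and the total size is at most $180(m-1)$. The last assertion of (ii) follows from Lemma 1. ∎

**Proof of Theorem 2.** Let $M(x)$ be the first label maximizing $p_j(x)$. It is a nondecreasing function of $T(x)$. The log density is concave in $\beta$, so $p_j(x)$ is nondecreasing in $j$ up to $M(x)$ and nonincreasing afterwards. The likelihood ratios are monotone in $T$, so $o_{ik}$ is nonincreasing as $k$ moves away from $i$.

The variance of $v$ under $w(x)$ is at most its mean squared deviation from $v_{M(x)}$. Hence

$$v^{\mathrm T}Dv\le\sum_j\pi_jE_j(v_j-v_M)^2.\tag{7}$$

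Fix $j$. We construct a design of size at most $256$ whose quadratic form dominates $E_j[(v_j-v_M)^21\{M>j\}]$. The event $M<j$ is treated symmetrically. Multiplying these designs by $\pi_j$ and adding them then proves the theorem, by (7).

Put $i_0=j$. While $i_u<m$, let $i_{u+1}$ be the largest $k>i_u$ with $o_{i_uk}\ge1/4$, or $i_u+1$ if there is no such $k$. Then $o_{i_ui_{u+2}}<1/4$ whenever $i_{u+2}$ is defined.

Let $U_u=\{M>i_u\}$, which is an upper set in $T$. If $a<b\le i_u$, then $p_a\le p_b$ on $U_u$. The function $\min(1,p_a/p_b)$ is nonincreasing in $T$, so it is negatively correlated with $1_{U_u}$. Thus

$$P_a(U_u)=E_b\{\min(1,p_a/p_b)1_{U_u}\}\le o_{ab}P_b(U_u).$$

Applying this along the sequence, two steps at a time, gives

$$P_j(U_u)\le\omega_u^{-2}P_{i_u}(U_u),\qquad\omega_u=2^{\lfloor u/2\rfloor}.\tag{8}$$

If $i_s<M\le i_{s+1}$, join $j$ to $M$ by the path $i_0,\dots,i_s,M$. Let $\Delta_u$ be the increment of $v$ on the step leaving $i_u$. Since $\sum_u\omega_u^{-1}\le4$,

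$$(v_j-v_M)^2\le4\sum_{u\le s}\omega_u\Delta_u^2.$$

Taking expectations under $P_j$ gives a Laplacian form in which the edges leaving $i_u$ have total conductance $4\omega_uP_j(U_u)$.

Each of these edges has overlap at least $P_{i_u}(U_u)/4$. This is clear if its overlap is at least $1/4$. Otherwise it leads to $i_u+1$. Then $p_{i_u}\le p_{i_u+1}$ on $U_u$, so its overlap is at least $P_{i_u}(U_u)$.

By (4) and (8), the edges leaving $i_u$ can be provided at size at most

$$64\,\omega_uP_j(U_u)/P_{i_u}(U_u)\le64/\omega_u.$$

The sum over $u$ is at most $256$. ∎

**Proof of Theorem 3.** Fix $j<k$ and put $z(t)=\log\int p_j^{1-t}p_k^t$. Because the densities are positive, $z$ is continuous and convex on $[0,1]$, with $z(0)=z(1)=0$ and minimum $-B_{jk}$. Divide $[0,1]$ into $r\le B_{jk}+2$ intervals, on each of which $z$ is monotone and changes by at most $2$.

Let $p$ and $p'$ be the normalized densities at the ends $t,t'$ of one interval. Then

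$$\int(pp')^{1/2}=\exp\Big\{z\Big(\frac{t+t'}2\Big)-\frac{z(t)+z(t')}2\Big\}\ge\mathrm e^{-1}.$$

The Cauchy–Schwarz inequality gives $\int pp'/(p+p')\ge\mathrm e^{-2}/2$.

Give both ends of each step the allocation $2\mathrm e^2rc_{jk}$. Every step then has conductance at least $rc_{jk}$. Whatever the values of $v$ at the bridges, the chain contributes at least $c_{jk}(v_j-v_k)^2$ to $v^{\mathrm T}Hv$. Using a separate chain for each pair therefore matches the global information. The size is at most

$$4\mathrm e^2\sum_{j<k}c_{jk}(B_{jk}+2)^2\le2\mathrm e^2E(2+B_{LL'})^2.$$

For $j\ne k$ and every $t$,

$$c_{jk}\le\int\min(a_j,a_k)\le\pi_j^{1-t}\pi_k^t\,\mathrm e^{z(t)}.$$

Hence $c_{jk}\mathrm e^{B_{jk}}\le\pi_j+\pi_k$. Since $B_{jj}=0$, it follows that $E\,\mathrm e^{B_{LL'}}\le1+2(m-1)\le2m$. The function $(2+\log y)^2$ is concave and increasing for $y\ge1$. By Jensen's inequality,

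$$E(2+B_{LL'})^2\le\{2+\log(2m)\}^2\le(3+\log m)^2.$$

Finally, $2\mathrm e^2<15$. ∎

**Proof of Corollary 1.** Apply Theorem 3 to the weights $(\pi_j+\lambda)/(1+\lambda m)$, and multiply the resulting design by $1+\lambda m$. By (2), its resistances are at most $V'_{jk}+2/\lambda$. Here $V'_{jk}$ is the best constant in Lemma 1 for the unnormalized weights $\pi_l+\lambda$. These exceed $\pi_l$, so $V'_{jk}\le V_{jk}$. ∎

**Proof of Theorem 4.** We use two standard facts about the Kullback–Leibler divergence. First, suppose that $\mathrm dQ/\mathrm dP$ is proportional to $U=1+\eta f$, with $\eta f\ge0$. For an independent copy $U'$,

$$\mathrm{KL}(P\|Q)\le E_P(U)E_P(1/U)-1=E_P\frac{(U-U')^2}{2UU'}\le\eta^2\mathrm{var}_P(f).\tag{9}$$

Second, suppose that $\zeta_j^*$ differs by more than $2\varepsilon$ under two members of $\mathcal M$. Then the two laws of the record of an $\varepsilon$-accurate procedure have divergence at least $\frac12\log3>\frac12$.

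A draw gives no information until it is evaluated, so it can be postponed until then. We may therefore assume $N_d\le N_e$.

*Construction.* Put $m=2r$, $\ell=\lfloor\log_2r\rfloor$, $\Lambda=20\log m$, and $G_z=\Lambda2^{\ell-z}$ for $0\le z\le\ell$. Let $K=\{1,\dots,r\}$ and $J=\{r+1,\dots,2r\}$. The states are $x_{jz}$ and $y_{jk}$, for $j\in J$, $0\le z\le\ell$ and $k\in K$. Set

$$\mu_0(x_{j0})=\tfrac12,\qquad\mu_0(x_{jz})=2^{-z}\ \ (z\ge1),\qquad\mu_0(y_{jk})=\frac1{2r},$$

$$q_i(x_{jz})=\begin{cases}1,&i=j,\\ \mathrm e^{-G_z},&i\ne j,\end{cases}\qquad q_i(y_{jk})=\begin{cases}1,&i\in\{j,k\},\\ \mathrm e^{-G_0},&\text{otherwise}.\end{cases}$$

The states with a given first index $j$ have total mass less than $2$. Under $\mu_0$, therefore, $1\le Z_j\le2.01$ for $j\in J$, and $1/2\le Z_k\le0.51$ for $k\in K$.

For $\mu\in\mathcal M$, all normalizing constants lie in $[1/2,5]$. With uniform $\pi$, the masses of $a_j$, $a_k$ and $A$ at $y_{jk}$ are all of order $m^{-2}$. Thus $c_{jk}$ is at least a constant times $m^{-2}$ for every $j\in J$ and $k\in K$. Any two vertices of this complete bipartite graph are joined by $r$ edge-disjoint paths of length at most three. This proves (i).

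*Alternatives.* Put $\eta=6\varepsilon\le1/4$. Let $g:\{0,\dots,\ell\}\to[0,1]$ satisfy $g(0)=1$. For $j\in J$, obtain $\mu_j\in\mathcal M$ from $\mu_0$ by adding $\eta$ to the mass of $x_{j0}$ and multiplying the mass of $x_{jz}$ by $1+\eta g(z)$ for $z\ge1$.

This increases $Z_j$ by at least $\eta$, and $Z_1$ by at most $2\eta\mathrm e^{-\Lambda}$. Hence $\zeta_j^*$ increases by at least $\log(1+\eta/2.01)-4\eta\mathrm e^{-\Lambda}>2\varepsilon$. Let $\mathrm{KL}_j$ be the divergence of the record under $\mu_0$ from that under $\mu_j$. Then

$$\sum_{j\in J}\mathrm{KL}_j>r/2.\tag{10}$$

*An enlarged record.* Under $\mu_0$, a draw at $\theta$ can be generated in two stages. First choose a *type*, with unnormalized weights

$$2^{-z}\mathrm e^{-(1-\theta_j)G_z}\ \text{ for type }(j,z),\qquad\frac1{2r}\mathrm e^{-(1-\theta_j)G_0}(\mathrm e^{\theta_kG_0}-1)\ \text{ for type }[j,k].$$

Type $(j,z)$ with $z\ge1$ produces $x_{jz}$, and type $[j,k]$ produces $y_{jk}$. Type $(j,0)$ produces $x_{j0}$ with probability $1/2$, and each $y_{jk}$ with probability $1/(2r)$. Adding the weights shows that the resulting state has the required law.

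Under $\mu_j$, the type weights are multiplied by $1+\eta f_j$, where $f_j=g(z)$ on type $(j,z)$ and $f_j=0$ on all other types. Within type $(j,0)$, the weight $1/2$ of $x_{j0}$ becomes $1/2+\eta$ before renormalization.

Reveal the type of every draw for free. This can only increase $\mathrm{KL}_j$. By the chain rule, $\mathrm{KL}_j$ is then the expected sum, under $\mu_0$, of the conditional divergences of the individual steps.

*Evaluations.* An evaluation contributes to $\mathrm{KL}_j$ only if the draw has type $(j,0)$ and its state has not yet been identified. It must also test a new label $k\in K$, in which case it reveals whether the state is $y_{jk}$.

The conditional probability of a positive answer is at most $1/r$, because $x_{j0}$ is never excluded by a negative answer. Under $\mu_j$, the weight of a negative answer is multiplied by at most $1+2\eta$. By (9), the divergence is at most $4\eta^2/r$. Each evaluation affects at most one $j$. Combining this with (9) for the types, and with (10),

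$$\frac r2<\eta^2\Big\{N_d\sup_\theta\sum_{j\in J}\mathrm{var}_\theta(f_j)+\frac{4N_e}r\Big\}.\tag{11}$$

The supremum is over the permitted $\theta$, and the variances refer to the type under $\mu_0$.

*Proof of (iii).* Take $g\equiv1$ and $\theta=e_i$. The types $(j,z)$ with $j\ne i$ have total weight at most $2r\mathrm e^{-\Lambda}$. If $i\in J$, the types $[j,k]$ have weight zero, and $f_i=1$ on all remaining types. It follows, for $i$ in either $J$ or $K$, that

$$\sum_j\mathrm{var}_\theta(f_j)\le4r\mathrm e^{-\Lambda}\le1/r.$$

Then (11) and $N_d\le N_e$ give $N_e\ge r^2/(10\eta^2)$.

*Proof of (ii).* Take $g(z)=1-z/\ell$. We show that $\sum_j\mathrm{var}_\theta(f_j)\le41/\ell^2$ for every $\theta$.

Suppose first that $\theta_j\le1/2$. For $z<\ell$, the weight of $(j,z)$ is at most $2^{\ell-z}\mathrm e^{-\Lambda/2}$ times that of $(j,\ell)$. Since $g(\ell)=0$, we have $\mathrm{var}_\theta(f_j)\le2r\mathrm e^{-\Lambda/2}$. All such $j$ together contribute at most $1/\ell^2$.

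At most one $j$ has $\theta_j>1/2$. For this $j$, put $t=1-\theta_j$. Types with first index different from $j$ have total weight at most $3r\mathrm e^{-\Lambda/2}$. Since $\sum_{k\in K}\theta_k\le t$ and $\mathrm e^y-1$ is superadditive on $[0,\infty)$, the types $[j,k]$ have total weight at most

$$\frac1{2r}\mathrm e^{-tG_0}(\mathrm e^{tG_0}-1)\le\frac1{2r}.$$

Thus the types other than $(j,0),\dots,(j,\ell)$ have total weight at most $1/r\le2^{-\ell}$.

Let $Y=z$ on type $(j,z)$ and $Y=\ell$ on all other types, so that $f_j=1-Y/\ell$. The weights $W_z$ of $Y$ satisfy

$$W_z=2^{-z}\mathrm e^{-tG_z}\quad(z<\ell),\qquad2^{-\ell}\mathrm e^{-tG_\ell}\le W_\ell\le2^{1-\ell}.$$

Let $z_*$ be the smallest $z$ with $tG_z\le1$, or $\ell$ if there is none. If $z_*<\ell$, then $tG_{z_*}\le1$. If $z_*>0$, then $tG_{z_*}>1/2$. Consequently, for $i\ge1$ and indices in range,

$$\frac{W_{z_*+i}}{W_{z_*}}\le2\mathrm e\,2^{-i},\qquad\frac{W_{z_*-i}}{W_{z_*}}\le2^i\mathrm e^{-(2^i-1)/2}.$$

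It follows that

$$\mathrm{var}_\theta(Y)\le\sum_{i\ge1}i^2\big\{2\mathrm e\,2^{-i}+2^i\mathrm e^{-(2^i-1)/2}\big\}<40,$$

which proves the claimed bound. Now (11) gives

$$41N_d/\ell^2+4N_e/r>r/(2\eta^2).$$

This is the first inequality of (ii), since $\ell$ is of order $\log m$. The second follows from $N_d\le N_e$.

*Attainment.* Construct the designs of Theorems 1 and 3 under $\mu_0$, with uniform $\pi$. Over $\mathcal M$, each sampled distribution, including each bridge, changes pointwise by a factor of at most two. So does each $h_{jk}$. By (i), the resistances between given labels remain $O(m)$.

The state space is finite and $\mathcal M$ is compact. The expansion in the proof of Proposition 1 therefore holds along every convergent sequence in $\mathcal M$, and hence uniformly. The same is true for the global estimator. Chebyshev's inequality shows that $n=O(m/\varepsilon^2)$ gives $\varepsilon$-accuracy for all three estimators when $\varepsilon$ is sufficiently small. ∎

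**Proof of Proposition 2.** The value of $o_{jk}$ follows by direct summation. For $\mu\in\mathcal M$, all ratios $p_j/p_k$ lie in $[1/4,4]$. Thus $(E_jf-E_kf)^2\le3\,\mathrm{var}_j(f)\le12\,\mathrm{var}_l(f)$ for every $l$, and Lemma 1 gives $V_{jk}\le12$.

For $j\ge2$, let $\mathrm d\mu_j=(1+\eta1\{x_j=2\})\,\mathrm d\mu_0$ with $\eta=21\varepsilon$. This increases $\zeta_j^*$ by $\log\{1+\eta/(6+3\eta)\}>2\varepsilon$.

Under every geometric mixture the coordinates are independent, and $\mu_j$ changes only the law of coordinate $j$. By (9), an evaluation of $q_j$ contributes at most $\eta^2/4$ to $\mathrm{KL}_j$, and other evaluations contribute nothing. Summing over $j$ gives $(m-1)/2\le\eta^2N_e/4$. ∎

**Proof of Proposition 3.** For (i), we use the following theorem of de Carli Silva et al. (2016), which extends Batson et al. (2012). For nonnegative definite $d\times d$ matrices $F_e$, there are weights $y_e\ge0$, with $O(d/\delta^2)$ of them nonzero, such that

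$$\sum_eF_e\le\sum_ey_eF_e\le(1+\delta)\sum_eF_e.$$

For each linked pair $e=\{j,k\}$, let $\gamma_e$ be the conductance of its edge or chain, and let $s_e$ be its size. Take $F_e$ block diagonal, with blocks $\gamma_e(e_j-e_k)(e_j-e_k)^{\mathrm T}$ and $s_e$. Multiply the allocations for pair $e$ by $y_e$. The Laplacian on the given labels does not decrease, and the size grows by a factor of at most $1+\delta$.

For (ii), list all designs of the permitted kind with rational allocations, rational bridge parameters, and size at most $1+\delta$ times the bound. For a listed design, let $\rho$ be the smallest factor by which the stated bound on $H^+$ or on the resistances must be enlarged in order to hold. Put $\rho=\infty$ if the network is disconnected. By continuity of the conductances, some listed design has $\rho<1+\delta/2$.

Since $q_j^{1-t}q_k^t\le q_j+q_k$, each normalizing constant and each conductance is the integral of a function bounded by a multiple of $A$. The integrands of the conductances depend continuously on the normalizing constants. Global estimation from the pilot therefore gives a consistent estimate $\hat\rho$ for each fixed design. Edges with zero conductance are estimated as zero.

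Among the first $n_0$ listed designs, select the first with $\hat\rho<1+\delta/2$, making an arbitrary choice if there is none. With probability tending to one, the selection occurs no later than the fixed design with $\rho<1+\delta/2$. Also with probability tending to one, each of the finitely many earlier designs with $\rho>1+\delta$ is rejected. ∎

## References

Batson, J., Spielman, D.A., and Srivastava, N. (2012) "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, 41, 1704–1721.

Bennett, C.H. (1976) "Efficient estimation of free energy differences from Monte Carlo data," *Journal of Computational Physics*, 22, 245–268.

Chehab, O., Hyvärinen, A., and Risteski, A. (2023) "Provable benefits of annealing for estimating normalizing constants: Importance sampling, noise-contrastive estimation, and beyond," *Advances in Neural Information Processing Systems*, 36.

de Carli Silva, M.K., Harvey, N.J.A., and Sato, C.M. (2016) "Sparse sums of positive semidefinite matrices," *ACM Transactions on Algorithms*, 12, Article 9.

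Gelman, A. and Meng, X.-L. (1998) "Simulating normalizing constants: From importance sampling to bridge sampling to path sampling," *Statistical Science*, 13, 163–185.

Geyer, C.J. (1994) "Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo," *Technical Report 568*, School of Statistics, University of Minnesota.

Gill, R.D., Vardi, Y., and Wellner, J.A. (1988) "Large sample theory of empirical distributions in biased sampling models," *Annals of Statistics*, 16, 1069–1112.

Guo, H., Liu, H., Yang, X., Yin, Y., and Zhang, Y. (2026) "Optimal simulated annealing for partition function estimation," arXiv:2609.20337.

Hjort, N.L. and Pollard, D. (1993) "Asymptotics for minimisers of convex processes," research report, arXiv:1107.3806.

Huber, M. (2015) "Approximation algorithms for the normalizing constant of Gibbs distributions," *Annals of Applied Probability*, 25, 974–985.

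Khetan, A. and Oh, S. (2016) "Data-driven rank breaking for efficient rank aggregation," *Journal of Machine Learning Research*, 17(193), 1–54.

Kiefer, J. and Wolfowitz, J. (1960) "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, 12, 363–366.

Kolmogorov, V. (2018) "A faster approximation algorithm for the Gibbs partition function," *Proceedings of the 31st Conference on Learning Theory*, 228–249.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003) "A theory of statistical models for Monte Carlo integration" (with discussion), *Journal of the Royal Statistical Society*, Ser. B, 65, 585–618.

Kulpa, W. (1997) "The Poincaré–Miranda theorem," *American Mathematical Monthly*, 104, 545–550.

Lyons, R. and Peres, Y. (2016) *Probability on Trees and Networks*, Cambridge: Cambridge University Press.

Micaletto, G. (2026) "Finite-sample bounds for estimating normalizing constants by classification," arXiv:2610.17403.

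Predescu, C., Snarski, M., Robinson-Mosher, A., Sritharan, D., Szalay, T., and Shaw, D.E. (2021) "Times Square sampling: An adaptive algorithm for free energy estimation," arXiv:2112.05109.

Shirts, M.R. and Chodera, J.D. (2008) "Statistically optimal analysis of samples from multiple equilibrium states," *Journal of Chemical Physics*, 129, 124105.

Štefankovič, D., Vempala, S., and Vigoda, E. (2009) "Adaptive simulated annealing: A near-optimal connection between sampling and counting," *Journal of the ACM*, 56, Article 18.

Tan, Z. (2017) "Optimally adjusted mixture sampling and locally weighted histogram analysis," *Journal of Computational and Graphical Statistics*, 26, 54–65.

Tan, Z., Xia, J., Zhang, B.W., and Levy, R.M. (2016) "Locally weighted histogram analysis and stochastic solution for large-scale multi-state free energy estimation," *Journal of Chemical Physics*, 144, 034107.

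Vardi, Y. (1985) "Empirical distributions in selection bias models," *Annals of Statistics*, 13, 178–203.

Xu, H. (2019) "Optimal measurement network of pairwise differences," *Journal of Chemical Information and Modeling*, 59, 4720–4728.
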